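# Surge: Momentum Alone Is Too Slow in Noisy, Moving Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ano optimizer (Kegreisz, 2025) rests on an unproved premise: when the objective is noisy and drifts, a step computed from momentum reacts too slowly, and the instantaneous gradient repairs this. We prove the premise and measure the gain. Consider tracking a minimizer of bounded total variation from $K$ noisy gradients, with one momentum buffer. If the step is an *arbitrary* function of the momentum, the best total squared error is $\tilde\Theta(K^{2/5})$. If it may also depend on the current gradient, the best error is $\tilde\Theta(K^{1/3})$, which no algorithm can improve. We also determine how these rates depend on the momentum window. The optimal mechanism yields an optimizer, Surge, for any dimension. Given a drift budget $P$, it attains the minimax dynamic regret $\tilde O(K^{1/3}P^{2/3})$ for strongly convex losses, with the memory of heavy-ball momentum and no ensemble.

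## 1 Introduction

Averaging gradients suppresses noise but delays the response to change. Kegreisz (2025) attributes the difficulties of Adam (Kingma & Ba, 2015) in reinforcement learning to this delay. His optimizer Ano replaces the momentum $m_k$ in Adam's numerator by $|g_k|\operatorname{sign}(m_k)$, and its variant Anolog uses a momentum window of length $\log k$. The accompanying theory treats a fixed objective, so it leaves the motivating question open. Does the instantaneous gradient achieve anything under drift that a better function of the momentum could not?

We answer this for all update rules at once, with no assumption of linearity, continuity or monotonicity. Our contributions are the following.

- **A polynomial separation.** With one buffer, the optimal tracking exponent is $2/5$ without the instantaneous gradient and $1/3$ with it.
- **The role of the window.** Reaching $1/3$ requires a window of about $K^{2/3}$. A logarithmic window gives $1/2$, whatever the rule.
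- **An optimal optimizer without an ensemble.** Surge stores two vectors. It is minimax optimal, up to logarithms, for strongly convex losses and under growth conditions of every order.

## 2 Related Work

**Direction and magnitude.** Heavy ball and Signum (Bernstein et al., 2018) compute the step from the momentum alone. Lion (Chen et al., 2023), Grams (Cao et al., 2024) and Ano also read the current gradient. Sahu et al. (2026) prove that momentum SGD lags under drift. Our lower bounds cover arbitrary nonlinear rules.

**Tracking and dynamic regret.** For signals of bounded variation, linear estimators incur total squared error of order $K^{1/2}$, while the minimax order is $K^{1/3}$ (Donoho & Johnstone, 1998; Baby & Wang, 2019). Baby & Wang (2021, 2022) obtained the rate $K^{1/3}P^{2/3}$ for adversarial curved losses. The closest results are those of Y. Wang et al. (2026), who remove the dependence on dimension, and Y.-H. Wang et al. (2026). Both reduce the problem to switching or interval regret, whose standard algorithms aggregate many learners. These methods need no drift budget. Surge needs one, but is a single recursion.

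**Borrowed ideas.** Letting a smoothed error set the gain goes back to Trigg & Leach (1967). Surge combines a discounted nonlinear predictor, in the spirit of Kapralov & Panigrahy (2011), with centering at an average of past iterates, which Cutkosky & Orabona (2018) used for static regret. It handles constraints as in Cutkosky (2020). Our entropy argument draws on data-rate theorems in control (Nair & Evans, 2004) and on the Hamiltonian view of momentum (Maddison et al., 2018).

**Discussion.** The exponents $1/2$ and $1/3$ are classical. To our knowledge, the exponent $2/5$, the dependence on the window, and the attainment of $1/3$ with one buffer are new.

## 3 Algorithm

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, with diameter at most $D$ and Euclidean projection $\Pi$. Define
$$\phi(m)=\epsilon\,\sinh\!\big(\|m\|/\lambda\big)\,\frac m{\|m\|},\qquad \phi(0)=0 .$$

> **Algorithm 1: Surge**
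>
> **Input:** $z_1\in\mathcal X$, gradient scale $G$, horizon $K\ge2$, window $W\ge2$.
>
> Set $\alpha=1/W$, $\beta=1-\alpha$, $\lambda=2G\sqrt W$, $\epsilon=D/K$, $m_0=0$.
>
> **For** $k=1,\dots,K$:
> 1. Put $y_k=z_k-\phi(m_{k-1})$ and $x_k=\Pi(y_k)$.
> 2. Obtain $g_k$ at $x_k$ and clip it to norm at most $\lambda/2$, giving $\bar g_k$.
> 3. Put $\tilde g_k=\bar g_k+\max\{0,-\langle\bar g_k,\nu_k\rangle\}\nu_k$, where $\nu_k$ is the unit vector along $y_k-x_k$, or $0$ if $y_k=x_k$.
> 4. Put $m_k=\beta m_{k-1}+\tilde g_k$ and $z_{k+1}=\beta z_k+\alpha x_k$.

**Gradient and gain.** When neither projection nor clipping acts, the method is
$$m_k=\beta m_{k-1}+g_k,\qquad x_{k+1}=x_k-\phi(m_k)+\beta\,\phi(m_{k-1}).\tag{1}$$
A linear $\phi$ would give exactly SGD. With our $\phi$, in one dimension, the current gradient is multiplied by about $(\epsilon/\lambda)\cosh(m/\lambda)$. This gain is tiny while the momentum is compatible with pure noise, and grows exponentially once it is not.

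**Hyperparameters.** Only $z_k$ and $m_k$ are stored. Given $G$, $D$ and $K$, the one parameter to tune is $W$.

## 4 Extension

Two scalar variants are needed when the window is prescribed. Both use $\lambda=4\sqrt{W\ln K}$ and clip each step to $[-K,K]$.

The first adds a small SGD term to (1):
$$x_{k+1}=x_k-\eta g_k-\phi(m_k)+\beta\phi(m_{k-1}),\qquad \epsilon=1/K,\quad\eta=K^{-1/2}W^{-1/4}.\tag{2}$$
The second reads only the momentum and switches between two learning rates:
$$x_{k+1}=x_k-\kappa_k\alpha m_k,\qquad \kappa_k=\eta+\tfrac\alpha{16}\mathbf 1\{|m_k|>4\lambda\},\quad\eta=\min\Big\{\tfrac\alpha{16},\sqrt{\alpha\lambda/K}\Big\}.\tag{3}$$

## 5 Analysis

Tildes on $O$, $\Omega$ and $\Theta$ hide powers of $\ln K$.

### 5.1 Theoretical Analysis

For comparators $u_1,\dots,u_K\in\mathcal X$, let $P$ be any number with $D+\sum_{k<K}\|u_{k+1}-u_k\|\le P\le KD$. Put $\Gamma=21G\ln(2K)$.

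**Main result.**

**Theorem 1.** *If $\|g_k\|\le G$ for all $k$, then Surge satisfies, for every comparator sequence,*
$$\sum_{k=1}^K\langle g_k,x_k-u_k\rangle\le\Gamma\Big(\sqrt W\,P+\frac1{\sqrt W}\sum_{k=1}^K\|x_k-u_k\|\Big).$$
*If only $\mathbb E[\|g_k\|^2\mid\mathcal F_{k-1}]\le G^2$, where $\mathcal F_{k-1}$ is the past, the inequality holds in expectation for every fixed comparator sequence.*

**Corollary 1 (Strong convexity).** *Let the losses $f_k$ be $\mu$-strongly convex and possibly adversarial, with subgradients bounded by $G$. With $W=(\Gamma K/(\mu P))^{2/3}$,*
$$\sum_k\big(f_k(x_k)-f_k(u_k)\big)\le\tfrac32\,\Gamma^{4/3}\mu^{-1/3}K^{1/3}P^{2/3}.$$

**Corollary 2 (General growth).** *Let $g_k$ be conditionally unbiased, with conditional second moment at most $G^2$. Suppose that, for some $q\ge1$ and all $x\in\mathcal X$,*
$$\langle\nabla f_k(x),x-u_k\rangle\ge f_k(x)-f_k(u_k)\ge\mu\|x-u_k\|^q ,$$
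*where $\nabla f_k$ may be a subgradient. Put $\rho=(\Gamma^2P/(\mu^2K))^{1/(2q-1)}$ and $W=\max\{2,4\Gamma^2\mu^{-2}\rho^{2-2q}\}$. Then*
$$\mathbb E\sum_k\big(f_k(x_k)-f_k(u_k)\big)\le5\mu K\rho^q+3\Gamma P .$$
*The resulting rate $K^{\frac{q-1}{2q-1}}P^{\frac q{2q-1}}$ is optimal among all algorithms, up to logarithms.*

**Proof sketch.** A $\cosh$ potential shows that the displacement $-\phi(m)$ loses almost nothing, and that $\|m_k\|=O(\lambda\ln K)$. Summation by parts then charges the remaining regret to the motion of $z_k-u_k$. Appendix A has the details.

**Discussion.** The usual bound for gradient descent (Zinkevich, 2003) has $KD$ where Theorem 1 has the actual distances to the comparator. Curvature can absorb those distances. Corollary 2 does not require convexity.

### 5.2 Noise and Drift Analysis

To compare all rules, we use the basic noisy, moving landscape:
$$f_k(x)=\tfrac12(x-u_k)^2,\qquad g_k=e_k+\xi_k,\qquad e_k=x_k-u_k .$$
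Here $x_1=0$ and the $\xi_k$ are independent standard Gaussians. A target $u$ is *admissible* if $u_0=0$ and $\sum_{k=1}^K|u_k-u_{k-1}|\le1$. The risk of a method is
$$R=\sup_{u\text{ admissible}}\mathbb E\sum_{k=1}^Ke_k^2 .$$

Let $m_0=0$ and $m_k=\beta m_{k-1}+g_k$, with $\beta=1-1/W$. A rule is

- **coupled** if $x_{k+1}=x_k-F_k(m_k)$;
- **decoupled** if $x_{k+1}=x_k-F_k(m_k,g_k)$.

The $F_k$ are arbitrary Borel functions and may depend on $K$ and $W$. The first class contains heavy ball and Signum with any learning-rate schedule. The second also contains Lion, and Ano and Grams without their second-moment normalizers.

**Theorem 2 (The value of the instantaneous gradient).**

*(a) The least risk of a coupled rule is $\tilde\Theta(K^{1/2}W^{-1/4}+W)$ for $1\le W\le K$, and $\tilde\Theta(K)$ for $W>K$.*

*(b) The least risk of a decoupled rule is $\tilde\Theta(K^{1/2}W^{-1/4})$ for $1\le W\le K^{2/3}$. Every algorithm has risk $\Omega(K^{1/3})$.*

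*Optimizing over $W$ gives $\tilde\Theta(K^{2/5})$ for coupled rules and $\tilde\Theta(K^{1/3})$ for decoupled rules.*

The upper bounds are attained by (2) and (3). The lower bounds come from two more general statements, in which $m_k=\beta_km_{k-1}+g_k$ may follow any deterministic schedule.

**Proposition 1 (Long windows).** *Let $v_0=0$ and $v_k=\beta'_kv_{k-1}+g_k^2$. Suppose $\beta_k,\beta_k'\in[1-1/W,1]$, where $W\le K$. Every rule $x_{k+1}=x_k-F_k(m_k,v_k)$ has $R=\Omega(W/\ln^3K)$.*

**Proposition 2 (Short windows).** *Suppose $\beta_k\in[0,1-1/W]$. Every rule $x_{k+1}=x_k-F_k(m_k,g_k,g_{k-1},\dots,g_{k-\lceil W\rceil})$ has $R=\tilde\Omega(K^{1/2}W^{-1/4})$.*

Proposition 1 covers every function of Adam's two moments.

**Proof sketch.** A step that depends only on the buffers is a shear, so it preserves volume in the space of errors and buffers. Only the decay factors remove entropy, at rate $O(1/W)$. Every jump of a well-tracked target adds a constant amount. Hence the rule cannot follow $O(\ln K)$ jumps within one window (Appendix B).

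For Proposition 2, an error below about $W^{-1/2}$ barely changes the law of one window of gradients. We interpolate between that law and pure noise, using one coin per window. The trajectory is a sparse quadratic polynomial in the coins. Hypercontractivity then shows that a rule which stays still under pure noise also responds slowly to such an error (Appendix C).

## 6 Ablation Study

Theorem 2 gives the cost of removing each ingredient. The table lists the optimal exponent of $K$.

| Window $W$ | $\ln K$ | $K^{2/5}$ | $K^{1/2}$ | $K^{2/3}$ |
|---|---|---|---|---|
| Momentum only | $1/2$ | $\mathbf{2/5}$ | $1/2$ | $2/3$ |
| Momentum and current gradient | $1/2$ | $2/5$ | $3/8$ | $\mathbf{1/3}$ |

Removing the nonlinearity gives at best $1/2$, by the results on linear estimators cited in Section 2.

Kegreisz (2025) compares logarithmic, square-root and harmonic schedules $\beta_{1,k}$. Dividing his momentum by $1-\beta_{1,k}$ puts it in our form, with $\beta_k=\beta_{1,k}(1-\beta_{1,k-1})/(1-\beta_{1,k})$ for $k\ge2$. Proposition 2 applies to the first two with $W=2\ln(K+1)$ and $W=2\sqrt K$. Their exponents are therefore at least $1/2$ and $3/8$. The harmonic schedule has $\beta_k=1$, so it gives every coupled rule nearly linear risk.

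## 7 Limitations and Discussion

First, the window of Surge must be tuned to a drift budget. Second, the lower bounds do not cover Ano's recursive second moment, although Proposition 2 allows any normalizer computed from the last $W$ gradients. They also exclude rules that read $x_k$, such as weight decay. Third, Surge takes its gain from the momentum and need not move against $\operatorname{sign}(m_k)$. We do not know whether a rule that always does so, as Ano does, can reach exponent $1/3$. Finally, we have not optimized logarithmic factors or run experiments.

## 8 Conclusion

Under noise and drift, detecting small errors requires a long average, while correcting large errors requires a fast response. No function of one momentum buffer does both optimally. Adding the current gradient is enough to match the best algorithm with unlimited memory, up to logarithms.

## References

- D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
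- D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- J. Bernstein et al. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Y. Cao, X. Li, Z. Song. Grams: Gradient descent with adaptive momentum scaling. arXiv:2412.17107, 2024.
- X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. Annals of Statistics, 1998.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
- A. Kegreisz. Ano: Faster is better in noisy landscapes. arXiv:2508.18258, 2025.
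- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- C. Maddison et al. Hamiltonian descent methods. arXiv:1809.05042, 2018.
- G. Nair, R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim., 2004.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Sahu, C. Hogan, M. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.
- D. Trigg, A. Leach. Exponential smoothing with an adaptive response rate. Operational Research Quarterly, 1967.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
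- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Regret Proof for Surge

Auxiliary symbols are local to each proof.

### A.1 Preliminary lemma

Let $\Phi(m)=\epsilon\lambda\cosh(\|m\|/\lambda)$. It is convex, is minimized at $0$, and has gradient $\phi$.

**Lemma 1.** *If $\|h\|\le\lambda$, then*
$$\Phi(m+h)\le\Phi(m)+\langle\phi(m),h\rangle+\frac{3\|h\|^2}{2\lambda^2}\Phi(m).$$

*Proof.* With $t=\|m\|/\lambda$, the Hessian has eigenvalues $(\epsilon/\lambda)\cosh t$ and $(\epsilon/\lambda)\sinh(t)/t$. Both are at most $\Phi(m)/\lambda^2$. On the segment from $m$ to $m+h$ we have $\Phi\le\exp(1)\Phi(m)\le3\Phi(m)$. Apply Taylor's theorem. ∎

### A.2 Proof of Theorem 1

We give the proof in expectation. If $\|g_k\|\le G$, every step also holds with the expectations removed.

**Constraints.** For $u\in\mathcal X$, the projection satisfies $\langle\nu_k,x_k-u\rangle\ge0$. Step 3 of the algorithm therefore gives
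$$\|\tilde g_k\|\le\|\bar g_k\|,\qquad\langle\tilde g_k,y_k-x_k\rangle\ge0,\qquad\langle\bar g_k,x_k-u\rangle\le\langle\tilde g_k,x_k-u\rangle .$$
With $d_k=z_k-u_k$, it follows that
$$\langle\bar g_k,x_k-u_k\rangle\le\langle\tilde g_k,d_k\rangle-\langle\tilde g_k,\phi(m_{k-1})\rangle.\tag{4}$$
Since $z_k\in\mathcal X$, we also have
$$\langle\tilde g_k,\phi(m_{k-1})\rangle\le\langle\tilde g_k,z_k-x_k\rangle\le D\|g_k\|.\tag{5}$$

**The potential.** Write $m_k=\beta(m_{k-1}+\tilde g_k/\beta)+\alpha\cdot0$. As $\beta\ge1/2$, convexity and Lemma 1 give
$$\Phi(m_k)\le\Big(\beta+\frac{3\|g_k\|^2}{\lambda^2}\Big)\Phi(m_{k-1})+\langle\tilde g_k,\phi(m_{k-1})\rangle+\alpha\epsilon\lambda .$$
The factor in parentheses has conditional mean at most $\beta+3\alpha/4\le1$. Summing and using $\Phi(m_K)\ge\Phi(0)$,
$$-\mathbb E\sum_k\langle\tilde g_k,\phi(m_{k-1})\rangle\le K\alpha\epsilon\lambda\le D\lambda/2.\tag{6}$$
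Using (5) instead gives $\mathbb E\Phi(m_k)\le\epsilon\lambda(1+K\alpha)+KGD\le2K^2\epsilon\lambda$. Hence
$$\mathbb E\exp(\|m_k\|/\lambda)\le4K^2.\tag{7}$$

**The center.** Put $S=P+\alpha\sum_k\|x_k-u_k\|$. We have
$$d_{k+1}=\beta d_k+\alpha(x_k-u_k)-(u_{k+1}-u_k).$$
Taking norms and summing gives $\|d_K\|+\alpha\sum_{k<K}\|d_k\|\le S$.

Let $c_K=d_K$, and for $k<K$ let
$$c_k=d_k-\beta d_{k+1}=(1-\beta^2)d_k-\alpha\beta(x_k-u_k)+\beta(u_{k+1}-u_k).$$
Then $\sum_k\|c_k\|\le3S$ and $\|c_k\|\le2D$. Summation by parts gives $\sum_k\langle\tilde g_k,d_k\rangle=\sum_k\langle m_k,c_k\rangle$.

Apply $t\le\Lambda+\exp(t-\Lambda)$ to $t=\|m_k\|/\lambda$, with $\Lambda=3\ln(2K)$. By (7),
$$\mathbb E\sum_k\langle\tilde g_k,d_k\rangle\le3\Lambda\lambda\,\mathbb ES+D\lambda.\tag{8}$$

**Clipping.** We have $\|g_k-\bar g_k\|=(\|g_k\|-\lambda/2)_+\le\|g_k\|^2/(2\lambda)$, whose conditional mean is at most $\alpha\lambda/8$. Together with (4), (6) and (8), this gives
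$$\mathbb E\sum_k\langle g_k,x_k-u_k\rangle\le(3\Lambda+\tfrac32)\lambda\,\mathbb ES\le\Gamma\sqrt W\,\mathbb ES.\qquad∎$$

### A.3 Proofs of the corollaries

**Corollary 1.** The chosen $W$ is at least $2$, since $\mu D\le2G$ and $P\le KD$. Strong convexity subtracts $\frac\mu2\|x_k-u_k\|^2$ from each term in Theorem 1. The regret is therefore at most $\Gamma\sqrt WP+\Gamma^2K/(2\mu W)$. Substitute $W$. ∎

**Corollary 2.** For $t\ge0$,
$$\Gamma t/\sqrt W\le\tfrac\mu2\rho^{q-1}t\le\tfrac\mu2(t^q+\rho^q).$$
The expected regret $\mathcal R$ thus satisfies $\mathcal R\le\Gamma\sqrt WP+\mathcal R/2+\mu K\rho^q/2$. Since $2\Gamma\sqrt WP\le3\Gamma P+4\mu K\rho^q$, the upper bound follows.

For the lower bound, take $\mathcal X=[-1,1]$, $3\le P\le K$ and $a=\frac16(P/K)^{1/(2q-1)}$. The convex functions
$$f^\pm(x)=a^{q-1}|x\mp a|+(|x|-a)_+^q$$
have minimizers $\pm a$ and satisfy the growth condition with $\mu=4^{-q}$. To check this, treat $|x\mp a|\le4a$ and $|x\mp a|>4a$ separately. Their subgradients can be chosen to differ by at most $2a^{q-1}$.

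Add standard Gaussian noise, and draw an independent fair sign on each block of $\lceil a^{2-2q}\rceil$ rounds. The minimizer travels at most $2Ka^{2q-1}\le P-2$. Within a block, the two laws of the observations have relative entropy at most $4$. By the Bretagnolle–Huber inequality, each iterate lies on the wrong side of $0$ with probability at least $\exp(-4)/4$. This costs at least $a^q$, so the expected regret is $\Omega(Ka^q)$. ∎

## Appendix B. Proof of Proposition 1

In Appendices B–D, $K$ is larger than a suitable absolute constant.

The target $u_k=1$ gives $R\ge1$, so we may assume $W\ge\ln^3K$ and $R\le K$. Put $M=\lceil4\ln K\rceil$ and $\tau=\lfloor W/(2M)\rfloor$. Suppose, for a contradiction, that
$$R/\tau\le1/(32M^2).$$

**The target.** It makes $M$ independent jumps, each uniform on $[-1/M,1/M]$, at deterministic times $3=t_1<\dots<t_M$. Every realization is admissible. Write $e_k^-=x_k-u_{k-1}$ for the error just before a possible jump.

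Given $t_1,\dots,t_j$, consider the target that stops moving after $t_j$. Its expected cost is at most $R$, so some $t\in(t_j,t_j+\tau]$ has $\mathbb E(e_t^-)^2\le R/\tau$. Let $t_{j+1}$ be this time. Jumps at time $t$ or later do not change the law of $e_t^-$.

**Upper bound on entropy.** Let $h$ denote differential entropy. Put
$$s_k=(m_k,v_k),\qquad H_k=h(e_k,s_{k-1}),\qquad H_k^-=h(e_k^-,s_{k-1}).$$
Since $\mathbb E\sum_kg_k^2\le2K$, each of $e_k,e_k^-,m_k,v_k$ has absolute first moment at most $2K$. A real random variable satisfies $h(X)\le1+\ln(2\mathbb E|X|)$. Therefore
$$H_k,\ H_k^-\le3+3\ln(4K).\tag{9}$$

**Initial entropy.** We have $h(g_1,g_2)=1+\ln(2\pi)$. The map from $(g_1,g_2)$ to $s_2$ is at most two-to-one, because a line meets an ellipse at most twice. Its Jacobian is $2|\beta_2g_2-\beta_2'g_1|$.

Given $g_1$, the variable $\beta_2g_2-\beta_2'g_1$ has density at most $1$. The mean logarithm of its absolute value is therefore at least $-2$. Hence $h(s_2)\ge\ln(2\pi)-1>0$, and the first jump gives
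$$H_3\ge h(s_2)+\ln(2/M)\ge-\ln M .$$

**One round.** Fix $\xi_k$. The transition from $(e_k,s_{k-1})$ to $(e_{k+1}^-,s_k)$ is the composition of
$$(e,m,v)\mapsto\big(e,\ \beta_km+e+\xi_k,\ \beta_k'v+(e+\xi_k)^2\big)\quad\text{and}\quad(e,s)\mapsto(e-F_k(s),s).$$
Both maps are Borel bijections. By Fubini's theorem, the first multiplies Lebesgue measure by $\beta_k\beta_k'$ and the second preserves it. The noise $\xi_k$ is independent of $(e_k,s_{k-1})$, and conditioning reduces entropy. So
$$H_{k+1}^-\ge H_k+\ln(\beta_k\beta_k')\ge H_k-4/W .$$

**One jump.** At $t=t_j$ with $j\ge2$,
$$H_t\ge h(s_{t-1})+\ln(2/M),\qquad H_t^-\le h(s_{t-1})+\tfrac12+\tfrac12\ln(2\pi R/\tau).$$
These entropies are finite by the preceding bounds and induction. Our assumption on $R$ gives $H_t-H_t^-\ge\frac12\ln(64/\pi)-\frac12\ge1$. In rounds without a jump, $H_k=H_k^-$.

Summing yields
$$H_{t_M}\ge M-1-\ln M-4M\tau/W\ge M-3-\ln M,$$
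which contradicts (9). Thus $R>\tau/(32M^2)=\Omega(W/\ln^3K)$. ∎

## Appendix C. Proof of Proposition 2

### C.1 Preliminary lemmas

**Lemma 2 (Classical bound).** *Every algorithm has $R=\Omega(K^{1/3})$.*

*Proof.* On each full block of $\lceil K^{2/3}\rceil$ rounds, let the target be independently $0$ or $K^{-1/3}$ with equal probability. Keep the last value afterwards. This target is admissible. Observing $g_k$ is equivalent to observing $u_k-\xi_k$, so the two laws on a block have relative entropy at most $1$. By Pinsker's inequality, each round in a full block has expected squared error $\Omega(K^{-2/3})$. ∎

Consider consecutive blocks $0,\dots,2B$ of $n$ rounds, carrying variables $Y_0,\dots,Y_{2B}\in\mathbb R^n$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$. Write $\|\cdot\|_{(j)}$ for the Euclidean norm restricted to block $j$.

**Lemma 3 (Stability under local changes of law).** *Let $y=\sum_{i=1}^{2B}y^i(Y_{i-1},Y_i)$ be a vector indexed by the rounds of blocks $1,\dots,2B$. Assume that $y^i$ vanishes before block $i$ and is constant in time after block $i$. Suppose that $\Pr(\|y\|>\omega)\le\delta$ when the $Y_i$ are independent with law $\gamma$.*

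*Let $Q$ be any law under which each $Y_i$, given its predecessors, has law $Q_i\le2\gamma$. Then*
$$Q\Big(\max_{1\le j\le B}\|y\|_{(j)}\le9\omega\Big)\ge1-144\delta .$$

*Proof.* Sequentially draw $Y_i$ from $Q_i(\cdot\mid Y_{<i})$ and, independently, $Y_i'$ from the probability measure $2\gamma-Q_i(\cdot\mid Y_{<i})$. Take independent fair signs $\sigma_i$. Let $Y_i^\sigma=Y_i$ if $\sigma_i=1$, and $Y_i^\sigma=Y_i'$ otherwise. Given all earlier draws and signs, $Y_i^\sigma$ has law $\gamma$. So the $Y_i^\sigma$ are independent with law $\gamma$.

By Markov's inequality, with probability at least $1-144\delta$ the pair $(Y,Y')$ satisfies
$$\Pr\nolimits_\sigma\big(\|y(Y^\sigma)\|>\omega\big)<1/144.\tag{10}$$
Fix such a pair, and expand
$$y(Y^\sigma)=\sum_Sc_S\prod_{i\in S}\sigma_i .$$
The vector coefficients $c_S$ vanish unless $S$ is empty, a singleton, or a pair $\{i-1,i\}$.

Bonami's inequality states that a real polynomial $p$ of degree at most two in fair signs satisfies $\mathbb Ep^4\le81(\mathbb Ep^2)^2$ (O'Donnell, 2014, Chapter 9). Applying it to each coordinate and using Minkowski's inequality gives $\mathbb E_\sigma\|y\|^4\le81(\mathbb E_\sigma\|y\|^2)^2$. By the Paley–Zygmund inequality, $\|y\|^2\ge\frac14\mathbb E_\sigma\|y\|^2$ with probability at least $1/144$. Comparing with (10),
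$$\sum_S\|c_S\|^2=\mathbb E_\sigma\|y\|^2\le4\omega^2 .$$

Fix $j\le B$. The four coefficients indexed by $\emptyset$, $\{j-1\}$, $\{j\}$ and $\{j-1,j\}$ have total norm at most $4\omega$. Every other coefficient either vanishes on block $j$ or is constant on blocks $j,\dots,2B$. In both cases $\|c_S\|_{(j)}\le\|c_S\|/\sqrt B$. There are at most $5B$ of these, so they contribute at most $2\sqrt5\,\omega\le5\omega$.

Hence $\|y(Y^\sigma)\|_{(j)}\le9\omega$ for every $\sigma$. Take all signs equal to $1$. ∎

### C.2 Reduction to a finite window

We may assume $R\le K$. Put $n_0=\lceil4W\ln K\rceil$ and $n=2n_0$. With $\zeta_k=0$ for $k\le0$, define
$$\zeta_k=g_k+b_k\zeta_{k-n_0},\qquad b_k=\prod_{j=k-n_0+1}^k\beta_j\le K^{-4},$$
where $b_k=0$ for $k\le n_0$. Induction gives the exact identity
$$m_k=\sum_{i=k-n_0+1}^k\Big(\prod_{j=i+1}^k\beta_j\Big)\zeta_i .$$
So the step in round $k$ is a fixed function of $\zeta_{k-n},\dots,\zeta_k$. The target affects only the law of $\zeta$:
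$$\zeta_k=a_k+\xi_k,\qquad a_k=e_k+b_k\zeta_{k-n_0},$$
where $a_k$ is determined by the past. Since $\|\zeta\|\le2\|g\|$ as sequences,
$$\mathbb E\|a-e\|^2\le8K^{-7}.\tag{11}$$

### C.3 Main argument

Put $\theta=1/(4\sqrt{\ln K})$ and $J=\theta/(4\sqrt n)$. If $n^{3/2}>10^{-4}\theta K$, then $W=\tilde\Omega(K^{2/3})$ and Lemma 2 proves the claim.

Otherwise $n\le\theta\sqrt{K/J}$. We can therefore choose a multiple $N$ of $n$ with
$$\theta\sqrt{K/J}\le N\le2\theta\sqrt{K/J},$$
and it satisfies $K/(6N)\ge1/J$. We show that, for a small absolute constant $\kappa>0$,
$$R>\kappa\min\{\theta^2K/N,\ NJ\}.\tag{12}$$
The right side is $\tilde\Omega(K^{1/2}W^{-1/4})$. Suppose (12) fails. Below, $C$ denotes absolute constants independent of $\kappa$.

**Two targets.** Split time into epochs of $6N$ rounds, discarding the remainder. Let $\mathbb E_0$ refer to the target $u\equiv0$. Under it, at least half of the epochs have expected cost at most $24NR/K\le24\kappa\theta^2$. Select $\lfloor1/(2J)\rfloor$ of these.

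The second target equals $J$ on rounds $2N+1,\dots,3N$ of each selected epoch, and $0$ elsewhere. It is admissible. Let $\mathbb E_1$ refer to it. Some selected epoch satisfies
$$\mathbb E_1\sum_{k\text{ in the epoch}}e_k^2\le4JR\le4\kappa NJ^2.\tag{13}$$
Fix this epoch and number its rounds $1,\dots,6N$.

For $t\in(N,2N]$, let block $0$ be $[t-n,t)$. Let blocks $1,\dots,2B$ follow it, where $B=2N/n$. All these blocks lie in the epoch, and blocks $1,\dots,B$ cover $(2N,3N]$. By averaging over $t$, we can choose it so that
$$N\,\mathbb E_0x_t^2\le96\kappa\theta^2,\qquad n\,\mathbb E_1x_t^2\le\kappa\theta^2,\qquad\mathbb E_1\|e\|_{(0)}^2\le\kappa\theta^2.\tag{14}$$

Let $Y_i$ collect the $\zeta_k$ in block $i$, and put $y_k=x_k-x_t$. Grouping the steps by block shows that $y$ has the form required in Lemma 3.

**Pure noise.** The choice of epoch and (14) give $\mathbb E_0\|y\|^2\le C\kappa\theta^2$. By the chain rule, the relative entropy of $(Y_i)$ under the zero target, with respect to independent standard Gaussians, is at most $\frac12\mathbb E_0\sum a_k^2$. The sum runs over the blocks, so this is $o(1)$ by (11) and the choice of epoch. By the inequalities of Markov and Pinsker, the hypothesis of Lemma 3 holds with
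$$\omega=\theta/100,\qquad\delta=C\kappa+o(1).$$

**A stopped run.** Run a second copy of the process with the moving target and the same noise. Starting in block $0$, let $T$ be the first round in which the sum of $a_k^2$ over the current block, including that round, exceeds $\theta^2$. From round $T$ on, this copy uses $\zeta_k=\xi_k$. The two runs have the same iterates through round $T$.

Let $\hat a_k=a_k\mathbf 1\{k<T\}$. In the stopped run, the conditional density of a block with respect to $\gamma$ is
$$\exp\Big(\sum\hat a_k\xi_k+\tfrac12\sum\hat a_k^2\Big),\qquad\sum\hat a_k^2\le\theta^2 .$$
It exceeds $2$ only if $\sum\hat a_k\xi_k>1/2$. The exponential martingale inequality bounds this probability by $\exp(-1/(8\theta^2))=K^{-2}$.

Move the mass above density $2$ to points where the density is below $2$. Doing so in every block produces a law allowed in Lemma 3, within total variation $1/K$ of the stopped law. So, with probability at least $1-C\kappa-o(1)$, the stopped run satisfies
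$$\|y\|_{(j)}\le0.09\,\theta\qquad(1\le j\le B).\tag{15}$$
By (11) and (14), with probability at least $1-C\kappa-o(1)$ the true run satisfies
$$\|e\|_{(0)}\le\theta/2,\qquad\sqrt n\,|x_t|\le0.01\,\theta,\qquad\|a-e\|\le0.01\,\theta.\tag{16}$$
For small $\kappa$, both events hold with probability at least $1/2$.

**The rule does not follow the target.** On these events, $T$ is not in block $0$, by (16). If $T$ were in a block $j\in\{1,\dots,B\}$, the norm of $a$ on that block through round $T$ would be at most
$$0.09\,\theta+0.01\,\theta+\sqrt n\,J+0.01\,\theta<\theta,$$
contradicting the definition of $T$.

The two runs therefore agree through block $B$, and $\|x\|_{(j)}\le0.1\,\theta$ for $1\le j\le B$. Thus
$$\sum_{2N<k\le3N}x_k^2\le0.01B\theta^2=0.32NJ^2 .$$
The target equals $J$ in these rounds, so their cost is at least $(1-\sqrt{0.32})^2NJ^2\ge NJ^2/6$. The expected cost of the epoch is then at least $NJ^2/12$. This contradicts (13) for $\kappa<1/48$. ∎

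## Appendix D. Matching Upper Bounds

### D.1 Auxiliary quantities

Take $\lambda=4\sqrt{W\ln K}$. Split $m_k=s_k+n_k$, where
$$s_k=\beta s_{k-1}+e_k,\qquad n_k=\beta n_{k-1}+\xi_k,\qquad s_0=n_0=0 .$$
Each $n_k$ is a centered Gaussian with variance at most $W$. Except with probability $O(K^{-7})$,
$$|n_k|\le\lambda\quad\text{and}\quad|\xi_k|\le4\sqrt{\ln K}\qquad\text{for all }k.\tag{17}$$
Clipping the steps bounds the total cost by $K^5$, so events of probability $O(K^{-7})$ contribute $o(1)$ to the risk. We analyze the unclipped recursions on (17). The bounds below show that clipping is then inactive.

Let $L$ be the filter $(La)_{k+1}=(1-\eta)(La)_k+\eta a_k$, started at zero. It is a contraction in $\ell_1$ and $\ell_2$, and $\mathbb E\|L\xi\|_2^2\le\eta K$.

### D.2 The coupled rule

**Lemma 4.** *For $1\le W\le K$, rule (3) has risk $\tilde O(K^{1/2}W^{-1/4}+W)$.*

*Proof.* Put
$$r=\alpha\lambda,\quad a_k=\alpha s_k,\quad b_k=2e_k-a_{k-1},\quad\nu=\frac\alpha{2-\alpha},\quad\theta_k=\frac{2\kappa_k}\nu\le\frac12 .$$
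Direct substitution gives
$$a_k=(1-\tfrac\alpha2)a_{k-1}+\tfrac\alpha2b_k,$$
$$b_{k+1}=(1-\nu)b_k+\nu\big[(1-\theta_k)a_k-\theta_k\alpha n_k\big]-2(u_{k+1}-u_k),$$
with $b_1=-2u_1$. Apart from the drift, these are convex combinations. Hence $|a_k|,|b_k|,|e_k|\le r+2$.

Let $\psi_j(t)=(|t|-jr)_+$ for $j\ge1$. This function is convex, is $1$-Lipschitz and vanishes at $-\alpha n_k$. Applying it to both recursions and summing,
$$\sum_k\psi_j(a_k)\le\sum_k\psi_j(b_k)\le\sum_k(1-\theta_k)\psi_j(a_k)+2/\nu.\tag{18}$$
In particular, $\sum_k\kappa_k\psi_1(a_k)\le1$.

Call a round *fast* if $|m_k|>4\lambda$. In a fast round, $|a_k|>3r$ and $\alpha|m_k|\le2\psi_1(a_k)$. The indicator term in (3) therefore moves the iterate a total distance of at most $2$.

Every round with $|a_k|>5r$ is fast, so $\sum_k\psi_5(a_k)\le16W$. By (18) and $e_k=(a_{k-1}+b_k)/2$,
$$\sum_k\psi_5(e_k)\le18W .$$

Now put $o_k=\eta\beta m_{k-1}$ and $d_k=e_k-o_k$. Then $d_1=-u_1$ and
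$$d_{k+1}=(1-\eta)d_k-\eta o_k-\eta\xi_k-p_k,$$
where $p_k$ is the indicator term plus $u_{k+1}-u_k$. We have $|u_1|+\sum_k|p_k|\le3$. Thus $e=e'+e''$, with
$$\|e'\|_1\le3/\eta,\qquad e''=o-Lo-L\xi .$$
Since $\|s\|_2\le W\|e\|_2$ and $\eta W\le1/16$,
$$\|e''\|_2\le\tfrac18\|e\|_2+Z,\qquad Z=2\eta\|n\|_2+\|L\xi\|_2,\qquad\mathbb EZ^2\le3\eta K .$$
Finally, $e_k^2=|e_k|\min\{|e_k|,5r\}+|e_k|\psi_5(e_k)$. Therefore
$$\|e\|_2^2\le15r/\eta+\|e''\|_2\|e\|_2+18W(r+2).$$
It follows that $R=O(r/\eta+\eta K+W(1+r))$. Substitute $\eta$ and $r=4\sqrt{\ln K/W}$. ∎

### D.3 The decoupled rule

**Lemma 5.** *For $K^{2/5}\le W\le K^{2/3}$, rule (2) has risk $\tilde O(K^{1/2}W^{-1/4})$.*

*Proof.* In this range $\eta\le\alpha$. With $\varphi(m)=\eta m+\phi(m)$, the rule reads $x_{k+1}=x_k-\varphi(m_k)+\beta\varphi(m_{k-1})$.

Define $\ell_k=s_k-s_{k-1}+\varphi(m_{k-1})$ and $\ell_0=0$. Since $e_k=s_k-\beta s_{k-1}$,
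$$\ell_k=\beta\ell_{k-1}-(u_k-u_{k-1}).$$
So $\ell$ is deterministic, with $|\ell_k|\le1$, $\|\ell\|_1\le W$ and $\sum_k|\ell_k-\ell_{k-1}|\le2$.

**The momentum stays small.** We have
$$m_k=m_{k-1}-\varphi(m_{k-1})+(\ell_k+\xi_k-\alpha n_{k-1}).\tag{19}$$
The last term is at most $G:=6\sqrt{\ln K}$ in absolute value. Let $m_*$ solve $\varphi(m_*)=G$, so that $m_*=O(\lambda\ln K)$. On $[-m_*,m_*]$,
$$0<\varphi'\le\eta+(G+1)/\lambda\le1 .$$
Thus $m\mapsto m-\varphi(m)$ maps this interval into $[-m_*+G,m_*-G]$. By induction, $|m_k|\le m_*$ and $|m_k-m_{k-1}|\le2G$.

**The nonlinear term is summable.** Write $\varphi(m_k)=\kappa_km_k$ with $\kappa_k\in[0,1]$. Then
$$s_{k+1}=(1-\kappa_k)s_k-\kappa_kn_k+\ell_{k+1}.$$
Applying $\psi(t)=(|t|-\lambda)_+$ and summing gives $\sum_{k<K}\kappa_k\psi(s_k)\le W$. If $|m_k|>4\lambda$, then $|\phi(m_k)|\le2\kappa_k\psi(s_k)$. Otherwise $|\phi(m_k)|\le28/K$. Hence $\sum_{k<K}|\phi(m_k)|=O(W)$.

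Decompose the error as
$$e_k=w_k+c_k,\qquad w_k=\ell_k-\phi(m_{k-1}),\qquad c_k=\alpha s_{k-1}-\eta m_{k-1}.$$
We have shown that $\|w\|_1=O(W)$ and $\|c\|_\infty=\tilde O(W^{-1/2})$.

**Bound on $w$.** By (19),
$$\|w\|_2^2=\sum_k\ell_k(m_k-m_{k-1})-\sum_k\phi(m_{k-1})(m_k-m_{k-1})+\sum_kw_k(\eta m_{k-1}+\alpha n_{k-1})-\sum_kw_k\xi_k .$$
Summation by parts bounds the first term by $3m_*$. By Lemma 1 and $\Phi\le\lambda(1/K+|\phi|)$, the second is at most
$$\frac{6G^2}\lambda\sum_k\Big(\frac1K+|\phi(m_{k-1})|\Big)=\tilde O(\sqrt W).$$
The third is at most $\alpha(m_*+\lambda)\|w\|_1=\tilde O(\sqrt W)$.

Since $w_k$ is determined by the past, the exponential martingale inequality bounds the fourth by $\frac12\|w\|_2^2+7\ln K$, except with probability $K^{-7}$. So $\|w\|_2^2=\tilde O(\sqrt W)$.

**Bound on $c$.** Direct substitution gives $c_1=0$ and
$$c_{k+1}=(1-\eta)c_k+(\alpha-\eta)w_k-\eta\xi_k .$$
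Hence $c=\frac{\alpha-\eta}\eta Lw-L\xi$, and
$$\|c\|_2^2\le\frac\alpha\eta\|c\|_\infty\|w\|_1+\|c\|_2\|L\xi\|_2 .$$

Combining the two bounds,
$$R=\tilde O\Big(\sqrt W+\frac1{\eta\sqrt W}+\eta K\Big)=\tilde O(K^{1/2}W^{-1/4}).\qquad∎$$

### D.4 Main result

*Proof of Theorem 2.* For (a) with $W\le K$, combine Propositions 1 and 2 with Lemma 4. For $W>K$, apply Proposition 1 with $K$ in place of $W$, and note that never moving has risk at most $K$.

For (b), the lower bounds are Proposition 2 and Lemma 2. The upper bound is Lemma 4 for $W\le K^{2/5}$ and Lemma 5 otherwise. Rule (2) is decoupled because $m_{k-1}=(m_k-g_k)/\beta$.

The two optimal rates are attained at $W=K^{2/5}$ and $W=K^{2/3}$. ∎
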